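# Gaussian Process Q-learning without Completeness or Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Gaussian process (GP) Q-learning assume that Bellman backups stay in the function space of the kernel, and often that the data cover the states and inputs. We show that online learning needs neither. It suffices that the optimal Q-function lies in that space, whatever the dynamics. A heteroscedastic GP, combined with local averaging of its residuals, has regret $\tilde O(n^{(\nu+d)/(2\nu+d)})$ after $n$ episodes for every Matérn kernel, and $\tilde O(\sqrt n)$ for squared-exponential and finite-rank kernels. These are the optimal rates of the corresponding bandit problems, and for a fixed kernel the bounds are polynomial in the horizon $T$. When one model with $k$ parameters serves all time steps, a second algorithm has regret $O(6^k\sqrt{kn}\log(nT))$ for values in $[0,1]$, against a lower bound of $2^{\Omega(k)}\sqrt n$. Reinforcement learning in this linear model is therefore fixed-parameter tractable.

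## 1 Introduction

A controller that pays for every episode with an experiment must generalise from few data. Heteroscedastic Gaussian Process Q-learning (HGPQ, Bloor et al., 2026) does so with a GP prior on the Q-function of each time step. Such a prior expresses *realisability*, the belief that the optimal Q-function is regular. The convergence theorem for HGPQ asks for two further properties. *Completeness* requires the backup of every bounded value function to lie in the reproducing kernel Hilbert space (RKHS), which fails for non-constant deterministic dynamics. *Coverage* requires the visited pairs to have a density bounded below, which removes the problem of exploration.

Realisability alone is usually regarded as too weak, because with $k$ features it can force $2^{\Omega(k)}$ samples (Weisz et al., 2021). That bound concerns a growing number of features. It leaves open how fast one can learn with a given kernel. The known methods for this setting discretise either the state–input space or the parameter space. The first ignores all smoothness beyond one derivative. The second needs $(T/\varepsilon)^{O(k)}$ episodes to reach accuracy $\varepsilon$.

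The obstacle is the part of a Bellman target's error that is inherited from the next estimate. Bloor et al. observe that it is shared between targets, and leave it as a bias. Without completeness, a regression can multiply this bias by a constant at every time step. We measure the bias from the returns of the episodes, and choose the target variances so that its total influence grows by a factor of only $1+2/T$ per step. Our contributions are:

- **Method.** A two-scale GP Q-learning algorithm in which the variance of each target is the posterior standard deviation at the time of its collection.
- **Rates.** Regret with the optimal exponent of $n$ for Matérn, squared-exponential and finite-rank kernels, under realisability alone (Theorem 1).
- **Tractability.** For $k$ parameters shared by all time steps, a regret bound whose exponential factor depends on $k$ alone and whose dependence on the horizon is logarithmic (Theorem 2), with a lower bound of the same form (Proposition 3).

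**Related work.** Kernel value iteration (Yang et al., 2020; Vakili and Olkhovskaya, 2023), methods for smooth MDPs (Maran et al., 2024a,b) and recent rates for fitted Q-iteration on adaptive data (Haußmann et al., 2026) all rely on a form of completeness. Chen and Qi (2022) obtain optimal rates from smoothness of the Q-function, for evaluating one policy under coverage. Using only a Lipschitz optimal Q-function, Q-learning on a partition has regret $\tilde O(n^{(d+1)/(d+2)})$ (Sinclair et al., 2019; see also Dong et al., 2019). For a linear optimal Q-function, polynomial bounds need more structure, such as deterministic dynamics (Wen and Van Roy, 2017) or a linear optimal value (Du et al., 2021). Otherwise one eliminates the points of a parameter net (see Du et al., 2024). To our knowledge, $\sqrt n$ regret under linear realisability alone was not known for general stochastic dynamics.

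Our first algorithm borrows the learning rate and regret recursion of Jin et al. (2018), the weights that He et al. (2022) introduced for corrupted bandits, and the local polynomial features of Maran et al. (2024b). The second combines the decomposition of regret into gaps (Kakade and Langford, 2002; Murphy, 2003) with the centre-of-gravity method (Levin, 1965; Newman, 1965). Its covering step is the geometric idea behind the illumination of convex bodies (see Bezdek and Khan, 2018).

## 2 Problem setting and Gaussian processes

**Finite-horizon MDPs.** An episode of the Markov decision process (MDP) starts from $x_0\sim p_0$. At time step $t=0,\dots,T-1$, the pair $z_t=(x_t,u_t)\in\mathcal Z:=\mathcal X\times\mathcal U$ yields a reward $r_t\in[0,1]$ with mean $\bar r_t(z_t)$ and a next state $x_{t+1}\sim P_t(\cdot\mid z_t)$. With $V^*_T:=0$,
$$Q^*_t=\bar r_t+P_tV^*_{t+1},\qquad V^*_t(x)=\sup_u Q^*_t(x,u).$$
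We assume nothing about $\bar r_t$ and $P_t$ beyond measurability. A policy $\pi$ has values $V^\pi_t$ and return $J(\pi):=\mathbb E\,V_0^\pi(x_0)$, and $J^*:=\mathbb E\,V^*_0(x_0)$. The learner has no simulator. It runs policies $\pi_1,\dots,\pi_n$ for one episode each, and its regret is
$$R_n:=\sum_{i\le n}\bigl(J^*-J(\pi_i)\bigr).$$
The budget $n$, the confidence level $\delta\in(0,1)$ and all norm bounds are known. Maximisers over inputs are taken to be measurable.

**Gaussian process regression.** For the kernel $\phi(z)^\top\phi(z')$ and targets $y_j$ with variances $\lambda_j$ at pairs $z_j$, write $\phi_j:=\phi(z_j)$ and $\|v\|_A^2:=v^\top Av$. The posterior mean and standard deviation are
$$\mu(z)=\phi(z)^\top A^{-1}\sum_j\frac{\phi_jy_j}{\lambda_j},\qquad \sigma(z)=\|\phi(z)\|_{A^{-1}},\qquad A:=I+\sum_j\frac{\phi_j\phi_j^\top}{\lambda_j}. \tag{1}$$

## 3 Two-scale heteroscedastic Q-learning

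### 3.1 Bellman targets

Each kernel is reduced to finitely many features on blocks of $\mathcal Z$ (Appendix A.2).

**Assumption 1 (Local realisability).** There are a known partition of $\mathcal Z$ into $M\le n$ blocks and a known map $\phi:\mathcal Z\to\mathbb R^k$ with $\|\phi\|\le1$. For each time step and block, some $\theta$ with $\|\theta\|\le B$ satisfies $|Q^*_t-\phi^\top\theta|\le\varepsilon_0$ on the block.

With $c_0$ a sufficiently large absolute constant, let
$$\iota:=c_0k\log(2nT/\delta),\qquad \Gamma:=1+2k\log(1+n^2),\qquad \rho:=1/(6T\Gamma).$$

The rest of this section concerns one time step $t$ and one block, at the start of an episode. The index $j$ runs over the earlier episodes that visited the block at time $t$, and $N$ is one more than their number. Episode $j$ used an optimistic value function $V^j_{t+1}$ and produced the transition $(z_j,r_j,x_j')$. Its target $y_j:=r_j+V^j_{t+1}(x_j')$ is never recomputed, and has the error
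$$y_j-Q^*_t(z_j)=\underbrace{r_j+V^*_{t+1}(x'_j)-Q^*_t(z_j)}_{\text{noise }\xi_j}+\underbrace{(V^j_{t+1}-V^*_{t+1})(x_j')}_{\text{inherited error }E_j}. \tag{2}$$

### 3.2 Heteroscedastic target noise

**Variance of each target.** The block has its own GP (1). Let $\lambda(z):=\max\{\sigma(z),1/n\}$. A target receives the variance $\lambda_j:=\lambda(z_j)$, computed just before it is collected. Changing that target by $E_j$ then moves every later posterior mean by at most $|E_j|$ posterior standard deviations.

**Estimate of the inherited error.** Let $Y_j$ be the total reward of episode $j$ from time $t$ onwards. Given the past and the transition, $y_j-Y_j$ has mean
$$D_j:=(V^j_{t+1}-V^{\pi_j}_{t+1})(x'_j)\ \ge\ E_j.$$
The unknown sum of the $E_j$ is thus bounded, up to noise, by an observed sum. We use it in the width
$$\beta:=B+N\varepsilon_0+\sum_j(y_j-Y_j)+2T\sqrt{N\iota}. \tag{3}$$

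### 3.3 Learning rate within a cell

The GP is trusted only for differences between pairs with similar features. Let $\bar A$ be the value of $A$ at the start of the current *epoch*. A new epoch starts before any episode in which $\det A>2\det\bar A$ would hold.

Divide the real line into intervals at the points
$$\pm\bigl((1+\rho)^l-1\bigr)/(n\sqrt k),\qquad l=0,1,\dots. \tag{4}$$
Two pairs of the block belong to the same *cell* if, coordinate by coordinate, their vectors $\psi(z):=\bar A^{-1/2}\phi(z)$ fall in the same intervals.

Suppose that the cell of $z$ was visited in episodes $j_1<\dots<j_m$ of the current epoch. With $\alpha_l:=(T+1)/(T+l)$ and $\alpha_m^l:=\alpha_l\prod_{s=l+1}^m(1-\alpha_s)$, the estimate and its bonus are
$$\hat Q_t(z):=\mu(z)+\sum_{l\le m}\alpha_m^l\bigl(y_{j_l}-\mu(z_{j_l})\bigr),\qquad w_t(z):=3\rho\beta\lambda(z)+2\varepsilon_0+\sqrt{T^3\iota/m}. \tag{5}$$
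The residuals in (5) use the current mean $\mu$.

### 3.4 Algorithm

**Algorithm 1 (Two-scale heteroscedastic Q-learning).** In each episode:

1. For every time step and block, compute (1) and (3), and start a new epoch if one is due.
2. Set $U_t(z):=\min\{T+1,\ \hat Q_t(z)+w_t(z)+1/n\}$, or $U_t(z):=T+1$ if $m=0$.
3. Let $\pi_t(x)$ maximise $U_t(x,\cdot)$ to within $1/n$. Set $V_t(x):=U_t(x,\pi_t(x))$ and $V_T:=0$.
4. Run $\pi$. Store the pair, target, variance and remaining reward of each time step.

## 4 Regret in function space

Write $\|\cdot\|_\kappa$ for the RKHS norm of a kernel $\kappa$. The notation $\tilde O$ hides a constant and a power of $\log(2nT/\delta)$, both determined by the kernel and its dimension.

**Theorem 1 (Regret under realisability).** *Suppose that $\|Q^*_t\|_\kappa\le B$ for every $t$. With the blocks and features of Appendix A.2, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

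*(a) For a Matérn kernel of any smoothness $\nu>0$ on $\mathcal Z=[0,1]^d$,*
$$R_n=\tilde O\Bigl(\bigl(T^{(d+5)/2}+TB\bigr)\,n^{\frac{\nu+d}{2\nu+d}}\Bigr).$$

*(b) For a squared-exponential kernel on $[0,1]^d$, $R_n=\tilde O\bigl(T^{(d+5)/2}\sqrt n+TB\bigr)$.*

*(c) For a kernel of rank $k$ bounded by one, on any $\mathcal Z$, $R_n=\tilde O\bigl(T^{(k+5)/2}\sqrt n+B\bigr)$.*

The proof is in Appendices A.1 and A.2. The exponents of $n$ in (a) and (b) equal those of the lower bounds for GP bandits (Scarlett et al., 2017), and the exponent in (c) is optimal by Proposition 3.

For the Matérn-5/2 kernel of HGPQ, the average suboptimality $R_n/n$ is of order $n^{-5/(10+2d)}$ up to logarithms. Under completeness and coverage, Bloor et al. (2026) bound a different quantity, the uniform error of the Q-function, at the slower rate $n^{-(5+d)/((2+d)(5+2d))}$.

## 5 One linear model for all time steps

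The power of $T$ in Theorem 1(c) grows with the rank. It disappears when the time steps share their parameter, as they do in the lower bound of Weisz et al. (2021). Only the differences between inputs then need to be linear.

**Assumption 2 (Shared parameter).** There are known features $\phi_t:\mathcal Z\to\mathbb R^k$ with $\|\phi_t\|\le1$, and $B,H\ge1$, such that $V_t^*\le H$ and
$$Q^*_t(x,u)=f_t(x)+\phi_t(x,u)^\top\theta^*,\qquad\|\theta^*\|\le B,$$
for arbitrary unknown functions $f_t$. The set $\mathcal U$ is compact and $\phi_t$ is continuous in $u$.

### 5.1 Reflection through the true parameter

Divide the rewards by $H$, so that $H=1$. Let $\pi_\theta$ be greedy for $\phi_t^\top\theta$, and define the gap
$$g_t(x,u;\theta):=\max_{u'}\phi_t(x,u')^\top\theta-\phi_t(x,u)^\top\theta .$$
For a batch of episodes, let $\hat J$ be the average total reward, and let $\hat F(\theta)$ be the average of $\sum_t\bigl(r_t+g_t(z_t;\theta)\bigr)$.

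The function $\hat F$ is convex and $2T$-Lipschitz. Under every policy, $\hat F(\theta^*)$ has mean $J^*$. If the batch was collected by $\pi_{\tilde\theta}$, then $\hat F(\tilde\theta)=\hat J$, so convexity gives
$$\hat F(2\theta^*-\tilde\theta)\ \ge\ 2\hat F(\theta^*)-\hat J. \tag{6}$$
A poor return therefore refutes the mirror image of $\tilde\theta$ in $\theta^*$, and it does so by a convex constraint. To place that image near the centre of the remaining parameter set, it is enough to guess $\theta^*$ to a constant fraction of the size of the set.

### 5.2 Algorithm

Let $\iota':=\log(4n/\delta)$, $K:=\lceil3k\,2^k\log(4BTn\sqrt k)\rceil$ and $W:=21\cdot18^kK$. Let $c_1$, and then $c_2$, be sufficiently large absolute constants.

**Algorithm 2 (Reflected cutting planes).**

*Test$(\tilde\theta,v,\Delta)$.* For $s=1,\frac12,\dots,\Delta$, run $\pi_{\tilde\theta}$ for a new batch of $\lceil c_1\iota'/s^2\rceil$ episodes. If $\hat J<v-4s$, stop and return the cut $\{\theta:\hat F(\theta)\le v+2s\}$. If no batch returns a cut, accept $\pi_{\tilde\theta}$.

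*Search$(v,\Delta)$.* Start from $\mathcal C=[-2B,2B]^k$. For at most $K$ rounds, and while $\mathcal C$ has positive volume:

1. With $c$ the centroid of $\mathcal C$, cover $\mathcal C$ by at most $18^k$ sets $\theta_l+(\mathcal C-c)/4$ (Lemma 9).
2. Run Test$(2\theta_l-c,v,\Delta)$ for each $l$. Return the first policy that is accepted.
3. Intersect $\mathcal C$ with all the cuts.

*Main loop.* Set $v_0:=0$. For $j=1,2,\dots$, while $\Delta:=2^{-j}\ge c_2\sqrt{W\iota'/n}$, run Search$(v,\Delta)$ with $v=v_{j-1}+l\Delta$ for $l=10,9,\dots,-10$, until a policy is returned. Let $v_j$ be that value of $v$. After the last phase, run the last returned policy $\hat\pi$ in all remaining episodes.

### 5.3 Regret

**Theorem 2 (Fixed-parameter tractability).** *Let Assumption 2 hold. There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\max\bigl\{R_n,\ n\,(J^*-J(\hat\pi))\bigr\}\le C\,6^kH\sqrt{kn}\,\log(2nTB/\delta).$$

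An $\varepsilon$-optimal policy thus costs $2^{O(k)}(H/\varepsilon)^2$ episodes, up to the square of a logarithm. Both factors are necessary.

**Proposition 3 (Lower bound).** *Let $S:=\min\{\lfloor e^{(k-2)/100}\rfloor,2^T\}$ and suppose that $2\le S\le n$. Every learner has $\mathbb ER_n\ge\sqrt{Sn}/160$ on some MDP that satisfies Assumption 2 with $f_t=0$ and $B=H=1$.*

For $T\ge k$, the minimax regret is therefore $2^{\Theta(k)}\sqrt n$ up to a factor $\log(nT)$. The proofs are in Appendices A.3 and A.4. Appendix A.3 also bounds the computation by $2^{O(k^2)}\operatorname{poly}(n,T,B)$ arithmetic operations and linear maximisations over inputs.

## 6 Conclusion

For the kernels studied here, a model of the optimal Q-function is enough to learn online at the bandit rate in $n$. The exponential cost of realisability is tied to the dimension. For a shared linear model, it separates from both the accuracy and the horizon.

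The results concern the two algorithms above. They do not show that HGPQ with Thompson sampling converges without completeness, and we have made no attempt to make the constants practical. We do not know whether the power of $T$ in Theorem 1 must grow with the dimension when each time step has its own function.

## Appendix A. Proofs

The letter $C$ denotes absolute constants, except in Appendix A.2, where constants may depend on the kernel.

### A.1 Regret under local realisability

The argument has three steps. We first bound the sum of the target variances and the size of the cells. We then show that $U_t$ is optimistic and bound its excess over $Q^*_t$. Finally, we sum this excess over the episodes and pass it from each time step to the one before.

#### A.1.1 Main result

**Theorem 4 (Extended form of Theorem 1).** *Let Assumption 1 hold, and suppose that no block has more than $G$ non-empty cells in any epoch. With probability at least $1-\delta$, Algorithm 1 has*
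$$R_n\le C\Bigl(\sqrt{T^5\iota\,\Gamma GMn}+MB+Tn\varepsilon_0\Bigr).$$

#### A.1.2 Proof

For $m\ge1$, the weights in (5) satisfy (Jin et al., 2018, Lemma 4.1)
$$\sum_{l\le m}\alpha_m^l=1,\qquad\sum_{l\le m}(\alpha_m^l)^2\le\frac{2T}m,\qquad\sum_{m\ge l}\alpha_m^l=1+\frac1T. \tag{7}$$

**Lemma 5 (Variances and cells).** *For every time step and block:*

*(a) $\sum_j\lambda_j\le\Gamma$, where the sum covers all visits, and there are at most $\Gamma$ epochs.*

*(b) If $z$ and $z'$ share a cell, then $\|\phi(z)-\phi(z')\|_{A^{-1}}\le3\rho\lambda(z)$.*

*(c) With $L:=CTk\log^2(2nk)$, one can take $G=L^k$. If the features are polynomials of degree at most $p\ge1$ in $d$ variables on the block, one can also take $G=(CpkL)^d$.*

Parts (a) and (b) make the total weight of the GP corrections $O(1/T)$. Part (c) gives the price of this in cells.

*Proof.* Part (a). Let $s_j\le1$ be the value of $\sigma(z_j)$ at collection, and let $a_j:=s_j^2/\lambda_j\le1$. Visit $j$ multiplies $\det A$ by $1+a_j$, and $\det A\le(1+n^2)^k$ throughout. Since $a\le2\log(1+a)$ on $[0,1]$, we have $\sum_ja_j\le\Gamma-1$. Either $\lambda_j=s_j=a_j$ or $\lambda_j=1/n$, so $\sum_j\lambda_j\le\Gamma$. The number of epochs is at most $1+k\log_2(1+n^2)\le\Gamma$.

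Part (b). From $\bar A\preceq A$ and $\det A\le2\det\bar A$ we get $A\preceq2\bar A$. An interval of (4) whose endpoint nearer to zero has modulus $a$ has length $\rho(a+1/(n\sqrt k))$. Hence
$$\|\phi(z)-\phi(z')\|_{A^{-1}}\le\|\psi(z)-\psi(z')\|\le\rho\bigl(\|\psi(z)\|+1/n\bigr)\le\rho\bigl(\sqrt2\,\sigma(z)+1/n\bigr)\le3\rho\lambda(z).$$

Part (c). We have $\|\psi\|\le1$, and at most $C\rho^{-1}\log(1+n\sqrt k)\le L$ intervals meet $[-1,1]$. This gives the first bound. For polynomial features, the cell of $z$ is determined by the signs of at most $kL$ polynomials of degree at most $p$. Any $q\ge d$ such polynomials in $d$ variables have at most $(8epq/d)^d$ sign patterns (Pollack and Roy, 1993). Take $q=\max\{kL,d\}$. ∎

For episode $i$, with value functions $V^i_t$, write
$$D_{t,i}:=(V^i_t-V_t^{\pi_i})(x_{t,i}),\qquad E_{t,i}:=(V^i_t-V_t^*)(x_{t,i}).$$
The quantities $D_j$ and $E_j$ of Section 3 are $D_{t+1,j}$ and $E_{t+1,j}$. Also let
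$$\zeta_{t,i}:=\bigl(P_t(V^*_{t+1}-V^{\pi_i}_{t+1})\bigr)(z_{t,i})-(V^*_{t+1}-V^{\pi_i}_{t+1})(x_{t+1,i}).$$

**Lemma 6 (Concentration).** *With probability at least $1-\delta$, for all episodes, time steps, blocks and visited cells:*

*(a) $\bigl\|\sum_j\phi_j\xi_j/\lambda_j\bigr\|_{A^{-1}}\le T\sqrt{N\iota}$.*

*(b) $\bigl|\sum_j(y_j-Y_j-D_j)\bigr|\le T\sqrt{N\iota}$.*

*(c) $\bigl|\sum_{l\le m}\alpha_m^l\xi_{j_l}\bigr|\le\sqrt{T^3\iota/m}$.*

*(d) $\sum_i\zeta_{t,i}\le T\sqrt{n\iota}$ and $R_n\le\sum_i(D_{0,i}-E_{0,i})+T\sqrt{n\iota}$.*

Lemma 6 involves only optimal values and values of executed policies, so no cover of a class of value functions is needed.

*Proof.* Given everything up to the choice of $z_j$, the noise $\xi_j$ has mean zero and modulus at most $T$. The block, cell and variance of $z_j$ are known at that moment.

Part (a). Let $A':=I+\sum_j\phi_j\phi_j^\top/\lambda_j^2$. The self-normalised inequality (Abbasi-Yadkori et al., 2011, Theorem 1) gives, with probability at least $1-\delta'$ and at all times,
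$$\Bigl\|\sum_j\phi_j\xi_j/\lambda_j\Bigr\|^2_{A'^{-1}}\le T^2\bigl(\log\det A'+2\log(1/\delta')\bigr).$$
Here $\log\det A'\le k\log(1+n^3)$. Because $A$ only grows,
$$\|\phi_j/\lambda_j\|_{A^{-1}}\le1. \tag{8}$$
Each of the $N$ summands of $A'$ is therefore at most $A$, so $A^{-1}\preceq NA'^{-1}$.

Part (b). The term $y_j-Y_j-D_j$ is $V_{t+1}^{\pi_j}(x_j')$ minus the reward collected from time $t+1$ onwards. These terms are martingale differences bounded by $T$, so the Azuma–Hoeffding inequality applies for each $N$.

Part (c). Identify a cell and its epoch by the episode of the first visit. Its later visits are stopping times. Their noise terms, padded with zeros after the last visit, are martingale differences. For fixed $m$ the weights are deterministic, and Azuma–Hoeffding applies with (7).

Part (d) is Azuma–Hoeffding again, since $D_{0,i}-E_{0,i}=(V_0^*-V_0^{\pi_i})(x_{0,i})$. There are at most $CTn^2$ events in total, and a union bound completes the proof. ∎

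**Lemma 7 (Optimism).** *On the event of Lemma 6, $V^i_t\ge V^*_t$ for all $i$ and $t$. In every episode, each pair $z$ with $m\ge1$ satisfies*
$$U_t(z)-Q_t^*(z)\le\sum_{l\le m}\alpha_m^lE_{j_l}+2w_t(z)+1/n. \tag{9}$$

In (9), the first term passes the inherited error on through weights that are positive and sum to one. All its other effects are contained in $\beta$.

*Proof.* We use induction over episodes, so that $0\le E_j\le D_j$ for all earlier episodes. Write $\mu=\phi^\top\hat\theta$, and let $\theta$ be the parameter of Assumption 1. By (1) and (2),
$$\hat\theta-\theta=A^{-1}\Bigl(-\theta+\sum_j\frac{\phi_j}{\lambda_j}\bigl(\xi_j+E_j+Q_t^*(z_j)-\phi_j^\top\theta\bigr)\Bigr).$$
Using (8) and Lemma 6(a), and then Lemma 6(b),
$$\|\hat\theta-\theta\|_A\le B+T\sqrt{N\iota}+\sum_jD_j+N\varepsilon_0\le\beta .$$
Let $e:=\mu-Q^*_t$. By Lemma 5(b), $|e(z)-e(z_{j_l})|\le3\rho\beta\lambda(z)+2\varepsilon_0$. From (2) and (5),
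$$\hat Q_t(z)-Q^*_t(z)=\sum_{l\le m}\alpha_m^l\bigl(e(z)-e(z_{j_l})+\xi_{j_l}+E_{j_l}\bigr).$$
With Lemma 6(c), this gives
$$\Bigl|\hat Q_t(z)-Q_t^*(z)-\sum_l\alpha_m^lE_{j_l}\Bigr|\le w_t(z).$$
The upper bound is (9). The lower bound, with $E_{j_l}\ge0$ and $Q^*_t\le T$, gives $U_t(z)\ge Q^*_t(z)+1/n$, which also holds when $m=0$. Hence $V_t\ge\sup_uU_t(\cdot,u)-1/n\ge V^*_t$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 6, and let $\mathcal D_t:=\sum_iD_{t,i}$ and $\mathcal E_t:=\sum_iE_{t,i}$. Then $0\le\mathcal E_t\le\mathcal D_t$ and $\mathcal D_T=0$. Since $V^i_t(x_{t,i})=U^i_t(z_{t,i})$, the Bellman equations give
$$D_{t,i}=(U_t^i-Q^*_t)(z_{t,i})+D_{t+1,i}-E_{t+1,i}+\zeta_{t,i}. \tag{10}$$
We sum the first term over $i$ using (9).

*Inherited errors.* By the last identity in (7), they contribute at most $(1+1/T)\mathcal E_{t+1}$.

*GP corrections.* Consider a block with $n_b$ visits in total. By Lemma 6(b), its width at every visit is at most
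$$\beta_b:=B+n_b\varepsilon_0+\sum_jD_j+3T\sqrt{n_b\iota},$$
where the sum covers all $n_b$ visits. By Lemma 5(a), its terms $6\rho\beta\lambda$ add up to at most $6\rho\Gamma\beta_b=\beta_b/T$. The total over the blocks is at most
$$(MB+n\varepsilon_0+\mathcal D_{t+1})/T+3\sqrt{Mn\iota}.$$

*Remaining terms.* Over all epochs, let $n_c\le\min\{n,\Gamma GM\}$ cells be visited at time $t$. First visits contribute at most $(T+1)n_c\le2T\sqrt{n_cn}$. By the Cauchy–Schwarz inequality, the terms $2\sqrt{T^3\iota/m}$ contribute at most $4\sqrt{T^3\iota\,n_cn}$. The rest contribute at most $4n\varepsilon_0+1$.

Insert these bounds and Lemma 6(d) into (10). The term $-\mathcal E_{t+1}$ cancels all of the inherited errors except $\mathcal E_{t+1}/T\le\mathcal D_{t+1}/T$. Therefore
$$\mathcal D_t\le\Bigl(1+\frac2T\Bigr)\mathcal D_{t+1}+C\Bigl(\sqrt{T^3\iota\,\Gamma GMn}+\frac{MB}T+n\varepsilon_0\Bigr).$$
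Iterate this inequality, using $(1+2/T)^T\le e^2$. The theorem follows from $R_n\le\mathcal D_0+T\sqrt{n\iota}$. ∎

### A.2 Rates

*Proof of Theorem 1.* In (a) and (b), extend $f:=Q^*_t$ to $\mathbb R^d$ with the same RKHS norm.

**Matérn kernels.** The Fourier transform satisfies $\int|\hat f(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}\,d\omega\le CB^2$. Let $h:=1/\lfloor n^{1/(2\nu+d)}\rfloor$ and $p:=\lceil\nu\rceil$, and split $f$ at the frequency $\|\omega\|=1/h$.

By Cauchy–Schwarz, the high-frequency part is at most $CBh^\nu$ in modulus. The derivatives of order $p+1$ of the low-frequency part are at most $CBh^{\nu-p-1}$. By Taylor's theorem, on every cube of side $h$, the function $f$ is within $\varepsilon_0=CBh^\nu$ of a polynomial of degree at most $p$.

Take the $M=h^{-d}$ cubes of the grid as blocks. On the cube with lower corner $z_0$, take as features the $k=\binom{p+d}{d}$ monomials in $(z-z_0)/h$, divided by $\sqrt k$. The approximating polynomial is bounded by $CB$ on the cube. By equivalence of norms in finite dimension, its coefficient vector has norm at most $CB$. Lemma 5(c) gives $G=\tilde O(T^d)$, and Theorem 4 gives
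$$R_n=\tilde O\bigl(T^{(d+5)/2}\sqrt{nh^{-d}}+Bh^{-d}+TBnh^\nu\bigr),$$
which proves (a).

**Squared-exponential kernels.** For $\kappa(z,z')=\exp(-\|z-z'\|^2/2\ell^2)$, differentiating the reproducing property gives, for every multi-index $\gamma$,
$$|\partial^\gamma f|\le B\prod_{j\le d}\ell^{-\gamma_j}\sqrt{(2\gamma_j-1)!!}\le B\,(\sqrt2/\ell)^{|\gamma|}\sqrt{\gamma!}\,.$$
The Taylor coefficients at zero therefore have Euclidean norm at most $Be^{d/\ell^2}$. The remainder after degree $p$ is at most $BC^{p+1}/\sqrt{p!}$ on $[0,1]^d$.

Take one block, $p=\lceil C\log(2n)\rceil$, and the monomials of degree at most $p$ divided by $\sqrt k$, where $k\le(p+1)^d$ is their number. Assumption 1 holds with $\varepsilon_0=B/n$ and norm bound $C\sqrt kB$. Again $G=\tilde O(T^d)$, which proves (b).

**Finite rank.** Use the features of the kernel, with $M=1$, $\varepsilon_0=0$ and $G=L^k=\tilde O(T^k)$. This proves (c). ∎

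### A.3 Fixed-parameter tractability

We take $H=1$ throughout. The lemmas show that the batches are accurate, that a round needs few tests, and that a round without an accepted policy removes a fixed fraction of the volume.

**Lemma 8 (Batch accuracy).** *A batch with precision $s\le1$ collected by a policy $\pi$ satisfies $|\hat J-J(\pi)|\le s/2$ and $|\hat F(\theta^*)-J^*|\le s/2$ with conditional probability at least $1-\delta/n$.*

The batch size in Lemma 8 does not depend on the horizon.

*Proof.* Let $a_t:=r_t+g_t(z_t;\theta^*)$. By Assumption 2, $g_t(\cdot\,;\theta^*)=V^*_t-Q^*_t$. Hence $a_t\in[0,2]$ and
$$\mathbb E[a_t+V^*_{t+1}(x_{t+1})\mid z_t]=V^*_t(x_t).$$
It follows that $Z:=\sum_ta_t$ has mean $J^*$. Given the episode up to $x_{t+1}$, the sum $\sum_{t'\ge t}a_{t'}$ has mean $a_t+V^*_{t+1}(x_{t+1})\le3$. Summing over the last index repeatedly gives
$$\mathbb EZ^p\le p!\ \mathbb E\sum_{t_1\le\dots\le t_p}a_{t_1}\cdots a_{t_p}\le p!\,3^p .$$
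The total reward lies in $[0,Z]$ and obeys the same moment bounds. By Bernstein's inequality, an average of $m$ copies of either quantity deviates by more than $s/2$ with probability at most $2\exp(-ms^2/C)$. ∎

We use two classical facts about a convex body $\mathcal C\subset\mathbb R^k$ with centroid $c$.

- Every closed half-space that contains $c$ holds at least a fraction $1/e$ of the volume of $\mathcal C$ (Grünbaum, 1960).
- The set $\mathcal S:=(\mathcal C-c)\cap(c-\mathcal C)$ has volume at least $2^{-k}\operatorname{vol}\mathcal C$ (Milman and Pajor, 2000).

**Lemma 9 (Covering and cutting).**

*(a) At most $18^k$ translates of $(\mathcal C-c)/4$ are needed to cover $\mathcal C$.*

*(b) If a closed convex set $\mathcal K$ omits a point of $(c+\mathcal C)/2$, then $\operatorname{vol}(\mathcal C\cap\mathcal K)\le(1-2^{-k}/e)\operatorname{vol}\mathcal C$.*

Lemma 9 supplies the factors $18^k$ and $2^k$, whose product is the square of the factor $6^k$ in Theorem 2.

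*Proof.* Part (a). Choose a maximal family of points $\theta_l\in\mathcal C$ for which the sets $\theta_l+\mathcal S/8$ are disjoint. These sets lie in $c+\frac98(\mathcal C-c)$, so there are at most $9^k2^k$ of them. By maximality and the symmetry of $\mathcal S$, the sets $\theta_l+\mathcal S/4\subseteq\theta_l+(\mathcal C-c)/4$ cover $\mathcal C$.

Part (b). Let $b=(c+q)/2\notin\mathcal K$ with $q\in\mathcal C$. Choose $a$ such that $a^\top\theta<a^\top b$ on $\mathcal K$. The set $\mathcal C_+:=\{\theta\in\mathcal C:a^\top\theta\ge a^\top c\}$ has volume at least $\operatorname{vol}\mathcal C/e$. Its image $(\mathcal C_++q)/2$ lies in $\mathcal C\setminus\mathcal K$. ∎

**Lemma 10 (Search).** *Suppose that all batches satisfy the bounds of Lemma 8, that $\Delta\ge1/n$ and that $|v-J^*|\le\Delta/2$. Then Search$(v,\Delta)$ returns a policy.*

Lemma 10 is the only place where the reflection (6) is used.

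*Proof.* A batch with precision $s\ge\Delta$ has $|\hat F(\theta^*)-v|\le s$. Since $\hat F$ is $2T$-Lipschitz, every cut contains the ball of radius $1/(2Tn)$ around $\theta^*$. The volume of $\mathcal C$ therefore never falls below $(Tn\sqrt k)^{-k}$.

Consider a round in which no policy is accepted. Choose $l$ with $\theta^*\in\theta_l+(\mathcal C-c)/4$. The mirror image of the tested parameter $\tilde\theta:=2\theta_l-c$ is
$$b:=2\theta^*-\tilde\theta=c+2(\theta^*-\theta_l)\in(c+\mathcal C)/2 .$$
The test of $\tilde\theta$ stopped at some precision $s$ with $\hat J<v-4s$. By (6),
$$\hat F(b)>2(v-s)-(v-4s)=v+2s,$$
so its cut omits $b$. By Lemma 9(b), the round multiplies the volume by at most $1-2^{-k}/e$. After $K$ such rounds the volume would be at most $(4B)^k\exp(-K2^{-k}/e)<(Tn\sqrt k)^{-k}$, a contradiction. ∎

*Proof of Theorem 2.* If $n<k$ or no phase is run, the claimed bound exceeds $n$ for large $C$, and any policy satisfies it. Otherwise let $\Delta_*$ be the precision of the last phase. It lies between $c_2\sqrt{W\iota'/n}$ and twice that value.

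A phase runs at most $W$ tests, and each uses at most $C\iota'/\Delta^2$ episodes. For large $c_2$, all phases therefore end within $n$ episodes. There are at most $n$ batches, so the bounds of Lemma 8 hold for all of them with probability at least $1-\delta$. Work on this event.

*Accuracy.* We show by induction that $|v_j-J^*|\le5\cdot2^{-j}$, which holds for $j=0$. In phase $j$, one of the 21 candidate values is within $\Delta/2$ of $J^*$. The candidates are tried in decreasing order. By Lemma 10, the phase returns a policy $\pi$, and every value tried satisfies $v\ge J^*-\Delta/2$. Acceptance gives
$$J^*\ge J(\pi)\ge v_j-\tfrac92\Delta\ge J^*-5\Delta .$$
This completes the induction and shows that $J^*-J(\hat\pi)\le5\Delta_*$.

*Regret.* A batch with precision $s<1$ is run only after the same policy has passed at precision $2s$. That policy has return at least $v-9s\ge J^*-10s$. The last bound is trivial for $s=1$. Each batch therefore costs regret at most $C\iota'/s$, each test at most $C\iota'/\Delta$, and each phase at most $CW\iota'/\Delta$. Summing over the phases,
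$$R_n\le CW\iota'/\Delta_*+5n\Delta_*\le C\sqrt{W\iota' n}.$$
Since $W\le Ck\,36^k\log(4BTn\sqrt k)$ and $k\le n$, the theorem follows. ∎

**Computation.** The proof needs only one half-space per round. If $\hat F$ exceeds $v+2s$ somewhere on the polytope $(c+\mathcal C)/2$, it does so at a vertex. The linearisation of $\hat F$ at that vertex, obtained from greedy inputs, defines a half-space that contains the cut and omits the vertex. Keeping only this half-space leaves Lemma 10 valid and gives $\mathcal C$ at most $2k+K$ facets.

The vertices, the centroid and the maximal family of Lemma 9 can then be found by enumerating arrangements of at most $2^{O(k)}K$ hyperplanes in $\mathbb R^k$. In exact real arithmetic this takes $(2^kK)^{O(k)}\le2^{O(k^2)}BTn$ operations per round.

### A.4 Lower bound

The construction adapts those of Weisz et al. (2021) and Wang et al. (2021), with reward noise added to obtain the factor $\sqrt n$.

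*Proof of Proposition 3.* By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_S\in\mathbb R^{k-2}$ with pairwise inner products in $[-1/5,1/5]$. The vectors $\psi_i:=(\sqrt{3/8},\sqrt{5/8}\,v_i)$ have unit norm, and $\psi_i^\top\psi_j\in[1/4,1/2]$ for $i\ne j$.

**The MDPs.** The states are $0,1,\dots,S$ and an absorbing end state, and the inputs are $1,\dots,S$. Episodes start at $0$. Let $p(0,u):=1/2$, $p(u,u):=0$, and $p(x,u):=\psi_x^\top\psi_u$ otherwise.

Before the last time step, the pair $(x,u)$ moves to state $u$ with probability $p(x,u)$ and otherwise to the end state. At the last time step it always moves to the end state. The only reward is a Bernoulli variable paid on this final move.

Let $a:=\sqrt{S/n}/10$ and $w_i:=\max_{u\ne i}(\psi_u^\top\psi_i)^2$, and write $p=p(x,u)$. In MDP $i$, the mean of the reward is

- $1/2+ap\,\psi_u^\top\psi_i$ at the last time step;
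- $1/2+ap(1-w_i)/(1-p)$ at earlier time steps, if $u=i$;
- $1/2$ otherwise.

All these means lie in $[1/2,1/2+a]$.

**Realisability.** We claim that $Q^*_t(x,u)=1/2+ap(x,u)\psi_u^\top\psi_i$ outside the end state. This holds at $t=T-1$. If it holds at $t+1$, then $V^*_{t+1}(i)=1/2+aw_i$. Also $V^*_{t+1}(x)=1/2+a\psi_x^\top\psi_i$ for $x\notin\{0,i\}$, because input $i$ attains $\psi_x^\top\psi_i\ge1/4$ and every other input attains at most $1/4$. One Bellman backup gives the claim at $t$.

Assumption 2 thus holds with $\theta^*=\sqrt2\,(1/2,a\psi_i)$ and $\phi_t(x,u)=(1,p(x,u)\psi_u)/\sqrt2$, with zero features at the end state.

**Information.** Let $\mathbb P_i$ be the law of the $n$ episodes in MDP $i$, and $\mathbb P_0$ their law when $a=0$. A reward can differ in law between the two only after input $i$ or at the last time step. Its Kullback–Leibler divergence is then at most $3a^2$.

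Before reaching the end state, an episode applies at most two inputs in expectation. It reaches the last time step outside the end state with probability at most $2^{1-T}\le2/S$. Hence
$$\frac1S\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{12a^2n}S=0.12 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Averaged over $i$, the expected fraction of episodes that begin with input $i$ in MDP $i$ is therefore at most $1/S+1/4\le3/4$.

Every other first input loses at least $a/4$. Some MDP thus has $\mathbb ER_n\ge na/16=\sqrt{Sn}/160$. ∎
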